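# Which Priors Make Posterior Sampling Tractable? A Brascamp–Lieb Threshold for Smooth Log-Concave Likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many Bayesian models combine a smooth log-concave likelihood with a product prior that is not log-concave. Sharp computational results for such posteriors have relied on the likelihood being Gaussian. We determine the exact boundary of tractability for general smooth log-concave likelihoods. To every probability measure $P$ on $\mathbb R^k$ we attach a number $L_*(P)\in[0,\infty]$, defined by a $k$-dimensional variance inequality. Suppose the prior consists of $n$ independent copies of $P$, and the negative log-likelihood is convex and $L$-smooth. If $L\le L_*(P)$, polynomially many likelihood queries suffice. If $L>L_*(P)$, every algorithm needs $e^{\Omega(n)}$ queries in the worst case. The result assumes no regularity of $P$ and no complexity conjecture, and it includes the critical point. For the spike-and-slab prior with sparsity $\theta$, the threshold has order $\theta\sqrt{\log(1/\theta)}$, whereas Gaussian likelihoods remain tractable up to order $1/\log(1/\theta)$.

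## 1 Introduction

The two ingredients of a Bayesian model often have different geometry. The likelihoods of linear, logistic and probit regression are smooth and log-concave. Priors that express structure, such as spike-and-slab, horseshoe and mixture priors, are not log-concave. These priors are easy to sample for another reason: they are products of low-dimensional factors. The posterior is neither log-concave nor a product.

When the likelihood is Gaussian, one can complete a square and write the posterior as a mixture of product measures. This gives efficient samplers under a spectral condition [2, 5, 20], and for binary priors that condition is optimal [9]. The argument has no counterpart for a general likelihood, which leaves the following question.

> *For which priors can the posterior be sampled efficiently under every smooth log-concave likelihood?*

We answer it for all priors made of independent, identically distributed blocks, at every smoothness level $L$. The answer depends on a single block. The Brascamp–Lieb inequality bounds variances under a log-concave density by the inverse Hessian of its potential. We ask whether every one-block posterior satisfies this inequality *with the Hessian of the negative log-likelihood alone*. Let $L_*(P)$ be the largest smoothness level at which it does. With $n$ blocks, and a nonnegative negative log-likelihood that is at most $B$ at the origin, we prove the following.

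- If $L\le L_*(P)$, then $O\big((n+B+\log(1/\epsilon))^4\big)$ queries give total variation error $\epsilon$ (Theorem 2). With an additional Gaussian factor in the prior and a ridge separable likelihood, the count does not depend on the dimension (Theorem 1 and Corollary 1).
- If $L>L_*(P)$, then $e^{\Omega(n)}$ queries are necessary, even when $B=O(n)$ and the permitted error is exponentially close to one (Theorem 3).

The threshold is infinite exactly for log-concave priors. It is zero for heavy-tailed priors and for binary priors. For spike-and-slab priors it is positive, but far below the level that Gaussian likelihoods allow. Linear models therefore do not predict where general likelihoods become hard.

For the upper bound, we show that the one-block inequality passes to products without loss. We then run a sampler that takes gradient steps on the likelihood and treats the prior exactly. For the lower bound, we start from an arbitrarily small violation of the inequality. Summed over a group of blocks, the violating function is nearly Gaussian, and the violation is exactly what allows a *convex* negative log-likelihood to flatten its distribution. Each group then acts as a binary variable that can be steered with very little curvature. We hide a sign pattern among these variables.

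## 2 Preliminaries

### 2.1 The Problem Class

For a probability measure $Q$ and a function $\varphi$, let $Q^\varphi$ be the probability measure proportional to $e^{-\varphi}Q$. We want to sample from the posterior
$$
\mu=\Pi^f,\qquad \Pi=P^{\otimes n}\ \text{ on }\mathbb R^d,\qquad d=kn .
$$
The block prior $P$ is a fixed, known probability measure on $\mathbb R^k$. It may have atoms or a singular part. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

**Assumptions on the function $f$.**

- **A1.** The function $f:\mathbb R^d\to[0,\infty)$ is convex and twice continuously differentiable.
- **A2.** It satisfies $\nabla^2f\preceq LI$ and $f(0)\le B$, where $0<L<\infty$.

These assumptions give $|\nabla f(0)|^2\le 2LB$, and hence
$$
0\le f(x)\le 2B+L|x|^2. \tag{1}
$$

A *query* at $x$ returns $f(x)$ and $\nabla f(x)$. We measure cost by the expected number of queries, and error by the total variation distance $\mathrm{TV}$.

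### 2.2 The Threshold

Let $\mathcal C_L$ be the class of $C^2$ functions $\varphi$ with $mI\preceq\nabla^2\varphi\preceq LI$ for some $m>0$. A *test function* is a $C^1$ function with bounded gradient. Write
$$
|\nabla w|_\varphi^2=\langle\nabla w,(\nabla^2\varphi)^{-1}\nabla w\rangle .
$$
The Brascamp–Lieb inequality [4, Theorem 4.1] states that $\mathrm{Var}(w)\le\mathbb E|\nabla w|_U^2$ under any probability density $e^{-U}$ with $U\in C^2$ and $\nabla^2U\succ0$.

**Definition 1.** A probability measure $Q$ on a Euclidean space is *$L$-admissible* if
$$
\mathrm{Var}_{Q^\varphi}(w)\le \mathbb E_{Q^\varphi}|\nabla w|_\varphi^2 \tag{2}
$$
for every $\varphi\in\mathcal C_L$ and every test function $w$. The *threshold* $L_*(Q)$ is the supremum of all such $L>0$, and is $0$ if there are none.

A measure is $L$-admissible if and only if $L\le L_*(Q)$. Indeed, the classes $\mathcal C_L$ increase with $L$. At the endpoint, apply (2) to $(1-\eta)\varphi$ and let $\eta\downarrow0$.

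The threshold does not deteriorate as blocks are added.

**Proposition 1.** *For any probability measures $P_1$ and $P_2$, we have $L_*(P_1\otimes P_2)=\min\{L_*(P_1),L_*(P_2)\}$. In particular, $L_*(P^{\otimes n})=L_*(P)$.*

A positive threshold also controls the tails.

**Proposition 2.** *If $P$ is $L$-admissible, then $P*N(0,I/L)$ is log-concave, and $\mathbb E_Pe^{\lambda|x|}\le e$ for some $\lambda>0$.*

Both propositions are proved in Section 8.1.

## 3 Related Works

**For Gaussian likelihoods,** Bauerschmidt and Bodineau [2] decompose a quadratic reweighting of a product measure into a log-concave mixture of products. Montanari and Wu [20] and Bruna and Han [5] obtain posterior samplers from such decompositions. For Hessians between $0$ and $LI$, their condition asks that the reweightings of $P$ by $e^{-L|x-y|^2/2}$ have covariance uniformly below $I/L$. Up to strictness, this is (2) restricted to isotropic quadratic $\varphi$ and linear $w$. For the uniform prior on $\{\pm1\}$, Glauber dynamics mixes rapidly under this condition [7], and Galanis, Kalavasis and Kandiros [9] prove NP-hardness beyond it. Like them, we use a mean-field group of coordinates as a binary variable. Our group is built from a nonlinear statistic, which lets it work at much smaller $L$.

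**For general likelihoods,** the literature on spin systems gives sufficient conditions for fast mixing. These compare single-site functional inequalities with the strength of the interaction [14, 17, 22], or bound the Hessian of a multilinear extension on the hypercube [1]. Exponential query lower bounds are known for general nonconvex potentials [13, 23]. Posterior sampling is also cryptographically hard for specially constructed priors [11]. In our setting the prior is any prescribed product measure, and the only unknown function is convex. To our knowledge, the exact boundary for this class was not previously known for any non-log-concave prior.

**Among algorithms that treat the prior exactly,** Mou, Flammarion, Wainwright and Bartlett [21] sample Gaussian reweightings of a log-concave prior. Freund, Ma and Zhang [8] integrate the diffusion of a strongly log-concave prior. They obtain dimension independent bounds in terms of traces of a matrix bound on $\nabla^2f$, and we use the same kind of matrix bound. Other guarantees beyond log-concavity take a functional inequality for the posterior as an assumption [6, 10, 16]. Our algorithm is an instance of the proximal sampler of Lee, Shen and Tian [18]. Its contraction under a Poincaré inequality is due to Chen, Chewi, Salim and Wibisono [6], and we include a short proof that covers singular measures. The proof of Proposition 1 adapts the induction on dimension of Brascamp and Lieb [4].

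## 4 The Sampling Algorithm

For $m>0$, let $\Pi_m\propto e^{-m|x|^2/2}\Pi$. Denote the Bregman divergence of $f$ by
$$
D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle\ge0 .
$$
The following algorithm targets $\Pi_m^f\propto e^{-f}\Pi_m$.

**Algorithm 1: Proximal Sampler with Prior Denoising**

*Input:* level $b$, step size $h$, number of iterations $T$.

1. Draw $x_0\sim\Pi_m$ repeatedly until $f(x_0)\le b$.
2. For $t=1,\dots,T$:
   - Draw $y_t\sim N(x_{t-1},hI)$ and set $\tilde y_t=y_t-h\nabla f(y_t)$.
   - Draw $x$ from the measure proportional to $e^{-|x-\tilde y_t|^2/(2h)}\,\Pi_m(dx)$, and accept it with probability $e^{-D(x,y_t)}$. Repeat until a draw is accepted, and call it $x_t$.
3. Return $x_T$.

When $\Pi=P^{\otimes n}$, each draw splits into $n$ independent draws from Gaussian reweightings of $P$. These have closed forms for spike-and-slab priors and Gaussian mixtures. Whenever they can be performed efficiently, our polynomial query bounds also give polynomial running time.

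## 5 Sampling at or Below the Threshold

### 5.1 Convergence with a Gaussian Factor

**Theorem 1.** *Let $\Pi$ be any probability measure on $\mathbb R^d$. Let $f$ satisfy A1 and $\nabla^2f\preceq H$ for a fixed matrix $H$. Suppose that $m>0$ and*
$$
\|H\|+m\le L\le L_*(\Pi),\qquad L<\infty .
$$
*Choose $b$ with $\Pi_m(f\le b)\ge1/2$, and put $\Lambda=b+1$. For $\epsilon\in(0,1)$, run Algorithm 1 with*
$$
h=\frac1{\operatorname{tr}H+2L\Lambda},\qquad T=\left\lceil\frac{(\operatorname{tr}H+2L\Lambda)\,(\Lambda+2\log(1/\epsilon))}{m}\right\rceil .
$$
*Then $\mathrm{TV}(\mathrm{law}(x_T),\Pi_m^f)\le\epsilon$, and the expected number of queries is at most $2+9T$.*

**Ridge separable likelihoods.** Suppose that $f(x)=\sum_{i=1}^Ns_i(\langle z_i,x\rangle)$, where $s_i\in C^2$, $s_i\ge0$ and $0\le s_i''\le L_s$. Logistic regression is an example. We may take $H=L_s\sum_iz_iz_i^\top$.

**Corollary 1.** *Let $P$ be symmetric about the origin, and let $\|H\|+m\le L\le L_*(P)$. Put $\Lambda=1+2f(0)+\operatorname{tr}(H)/m$. Then*
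$$
O\Big(\frac Lm\,\Lambda\,\big(\Lambda+\log(1/\epsilon)\big)\Big)
$$
*expected queries suffice to sample $\Pi_m^f$ with error $\epsilon$. The implied constant is universal and $\operatorname{tr}H\le NL$, so the bound does not depend on $d$.*

*Proof.* The measure $\Pi_m$ is centered. By Proposition 1, we can apply (2) with $\varphi=m|x|^2/2$ and linear $w$, so its covariance is at most $I/m$. Hence $\mathbb E_{\Pi_m}f\le f(0)+\operatorname{tr}(H)/(2m)$. By Markov's inequality, Theorem 1 applies with $b=\Lambda-1$. Finally, $\operatorname{tr}H\le L\Lambda$. ∎

*Proof of Theorem 1.* Write $\pi=\Pi_m^f$. The function $f+m|x|^2/2$ belongs to $\mathcal C_L$, so (2) gives
$$
\mathrm{Var}_\pi(w)\le m^{-1}\,\mathbb E_\pi|\nabla w|^2 \tag{3}
$$
for every test function $w$.

Let $X\sim\pi$ and $Y=X+\sqrt h\,\xi$, with $\xi$ an independent standard Gaussian vector. Given $y_t=y$, the accepted point has law proportional to
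$$
e^{-D(x,y)-\langle\nabla f(y),x\rangle-|x-y|^2/(2h)}\,\Pi_m(dx)\ \propto\ e^{-|x-y|^2/(2h)}\,\pi(dx).
$$
This is the law of $X$ given $Y=y$. An iteration is therefore a Gibbs update for $(X,Y)$, and its Markov operator $K$ is self-adjoint on $L^2(\pi)$.

**Lemma 1.** *Under (3), the norm of $K$ on mean-zero functions is at most $(1+mh)^{-1}$.*

Since $f\ge0$, the density of $x_0$ relative to $\pi$ is at most $2e^b\le e^\Lambda$. Using $mh\le1/2$, we obtain
$$
\mathrm{TV}(\mathrm{law}(x_T),\pi)\le\tfrac12e^{\Lambda/2}(1+mh)^{-T}\le\tfrac12e^{(\Lambda-mhT)/2}\le\epsilon .
$$
Markov kernels preserve domination of measures. The law of each $y_t$ is thus at most $e^\Lambda$ times the law of $Y$. This is enough to control the rejection loop.

**Lemma 2.** *If the law of $y_t$ is at most $e^\Lambda$ times the law of $Y$, then iteration $t$ makes at most $e^2$ proposals in expectation.*

Initialization costs at most two queries in expectation, and each iteration costs at most $1+e^2\le9$. ∎

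### 5.2 Convergence for General Convex Likelihoods

We now remove the Gaussian factor. The next result includes $L=L_*(P)$.

**Theorem 2.** *Suppose that $L\le L_*(P)$. There is an algorithm that, for every $n$, every $\epsilon\in(0,1)$ and every $f$ satisfying A1 and A2, samples $\Pi^f$ with error at most $\epsilon$. Its expected number of queries is at most*
$$
C\,\big(n+B+\log(1/\epsilon)\big)^4,
$$
*where $C$ depends only on $P$ and $L$.*

*Proof.* Put $S=n+B+\log(1/\epsilon)$ and $m_2=\mathbb E_P|x|^2$, which is finite by Proposition 2. Implied constants depend only on $P$ and $L$. For $\eta\in(0,1/2]$, define
$$
\Delta(x)=\eta\big(L|x|^2/2-f(x)\big),\qquad \tilde\mu=\Pi^{f+\Delta}.
$$

By (1), both $f$ and $f+\Delta$ lie between $0$ and $2B+L|x|^2$. By Jensen's inequality, the densities of $\mu$ and $\tilde\mu$ relative to $\Pi$ are at most $e^{2B+Lnm_2}$. Proposition 2 gives $\Pi(|x|>R)\le e^{n-\lambda R}$. We can therefore choose $R=O(S)$, independently of $\eta$, so that both $\mu$ and $\tilde\mu$ give mass at most $\epsilon/2$ to $\{|x|>R\}$. Now set
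$$
\eta=(2+2B+LR^2)^{-1},
$$
so that $|\Delta(x)|\le1$ whenever $|x|\le R$.

The measure $\tilde\mu$ is the target of Theorem 1 for the function $(1-\eta)f$, with $m=\eta L$ and $H=(1-\eta)LI$. The condition $\|H\|+m\le L_*(\Pi)$ holds by Proposition 1. Reweighting by a decreasing function of $|x|$ cannot increase the second moment. Hence $\mathbb E_{\Pi_m}f\le2B+Lnm_2$, and we may take $b=O(S)$. Theorem 1 then produces a sample from a law $\nu$ with $\mathrm{TV}(\nu,\tilde\mu)\le\epsilon/60$, using $O(S^2/\eta)=O(S^4)$ expected queries.

Accept this sample with probability
$$
\alpha(x)=\mathbf 1\{|x|\le R\}\,e^{\Delta(x)-1},
$$
and restart independently otherwise. The normalization of $\alpha\tilde\mu$ is $\mu$ conditioned on $\{|x|\le R\}$, which is within $\epsilon/2$ of $\mu$. Since $\mathbb E_{\tilde\mu}\alpha\ge e^{-2}/2\ge1/15$, the normalizations of $\alpha\nu$ and $\alpha\tilde\mu$ are within $30\,\mathrm{TV}(\nu,\tilde\mu)\le\epsilon/2$ of each other. Finally, $\mathbb E_\nu\alpha\ge1/20$, so the expected number of runs is at most $20$. ∎

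## 6 Sampling Above the Threshold

The lower bound holds for algorithms with full knowledge of $P$ and unlimited computation. Their queries may return all derivatives of $f$.

**Theorem 3.** *Suppose that $L>L_*(P)$. There are constants $c,C,\kappa>0$, depending only on $P$ and $L$, such that the following holds for all large $n$. Consider the class of smooth functions with*
$$
f\ge0,\qquad f(0)\le Cn,\qquad \kappa I\preceq\nabla^2f\preceq LI .
$$
*If a randomized algorithm makes at most $e^{cn}$ expected queries on every function in this class, then for some $f$ in the class,*
$$
\mathrm{TV}\big(\mathrm{law}(\text{output}),\Pi^f\big)\ge1-e^{-cn}.
$$

The exponent has the right order. Choose $r_0$ with $P(|x|\le r_0)\ge1/2$. By (1), a draw from $\Pi$ passes a rejection test with acceptance probability $e^{-f}$ at least a fraction $2^{-n}e^{-2B-Lnr_0^2}$ of the time. The complexity of this class is therefore $e^{\Theta(n)}$.

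*Proof of Theorem 3.* The main step turns a fixed number of blocks into a binary variable whose value can be read with arbitrarily small derivatives.

**Lemma 3.** *If $L>L_*(P)$, there is $\kappa>0$ with the following property. For every $\rho>0$, there are an integer $M$ and smooth functions $F:\mathbb R^{kM}\to\mathbb R$ and $t:\mathbb R^{kM}\to[-1,1]$ such that:*

1. *$2\kappa I\preceq\nabla^2F\preceq(L-2\kappa)I$ everywhere;*
2. *$|\nabla t|\le\rho$ and $\|\nabla^2t\|\le\rho$ everywhere;*
3. *under $(P^{\otimes M})^F$, each of the events $\{t=1\}$ and $\{t=-1\}$ has probability at least $1/5$.*

Fix a smooth function $\zeta:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Apply Lemma 3 with $\rho$ so small that
$$
2\big(\rho^2\sup|\zeta''|+\rho\sup|\zeta'|\big)\le\kappa. \tag{4}
$$

*The hard family.* Divide the blocks into $r=\lfloor n/M\rfloor$ groups $x^{(1)},\dots,x^{(r)}$ of size $M$, and a remainder $x^{(0)}$. For $\sigma\in\{\pm1\}^r$, define
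$$
f_0(x)=\sum_{j=1}^r\big(F(x^{(j)})-\min F+2\big)+\frac L4|x^{(0)}|^2,
$$
$$
c_\sigma(x)=\frac1r\sum_{j=1}^r\sigma_j\,t(x^{(j)}),\qquad f_\sigma=f_0-2r\,\zeta(c_\sigma).
$$
Property 1 implies $2\kappa\le L/2\le L-2\kappa$, so $2\kappa I\preceq\nabla^2f_0\preceq(L-2\kappa)I$. The groups use disjoint coordinates, so $|\nabla c_\sigma|^2\le\rho^2/r$ and $\|\nabla^2c_\sigma\|\le\rho/r$. By (4), the Hessian of $2r\zeta(c_\sigma)$ has norm at most $\kappa$. Thus $f_0$ and all the $f_\sigma$ belong to the stated class, with $C=F(0)-\min F+2$.

*The posterior correlates with $\sigma$.* The groups are independent under $\Pi^{f_0}$, so property 3 gives $\Pi^{f_0}(c_\sigma=1)\ge5^{-r}$. The measure $\Pi^{f_\sigma}$ is obtained from $\Pi^{f_0}$ by reweighting with $e^{2r\zeta(c_\sigma)}$. Therefore
$$
\Pi^{f_\sigma}(c_\sigma\le1/2)\le5^re^{-2r}\le e^{-r/3}. \tag{5}
$$

*The algorithm cannot find $\sigma$.* Suppose its expected cost is at most $e^{r/32}$. Stop it, with output $0$, if it attempts more than $T=\lfloor e^{r/16}\rfloor$ queries. By Markov's inequality, this changes its output law by at most $e^{-r/32}$.

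Run the stopped algorithm on $f_0$, and draw $\sigma$ uniformly and independently. For each fixed $x$, Hoeffding's inequality gives
$$
\Pr_\sigma\big(c_\sigma(x)\ge1/2\big)\le e^{-r/8}.
$$
With probability at least $1-(T+1)e^{-r/8}$, all query points and the output therefore lie in the open set $\{c_\sigma<1/2\}$. On this set $f_\sigma=f_0$. In that event, the run on $f_\sigma$ with the same random seed is identical.

By averaging, there is a fixed $\sigma$ for which the stopped algorithm, run on $f_\sigma$, outputs a point of $\{c_\sigma<1/2\}$ with at least this probability. By (5), the error of the original algorithm on $f_\sigma$ is at least
$$
1-(T+1)e^{-r/8}-e^{-r/3}-e^{-r/32}\ \ge\ 1-4e^{-r/32}.
$$
The theorem follows with $c=1/(64M)$. ∎

## 7 The Threshold for Common Priors

### 7.1 Infinite, Zero and Positive Thresholds

**Proposition 3.**

1. *$L_*(P)=\infty$ if and only if $P$ is log-concave.*
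2. *$L_*(P)=0$ if $P$ has no finite exponential moment, or if its support is the union of two nonempty sets at positive distance.*
3. *If $P$ has density proportional to $e^{-V_0-V_1}$, where $V_0\in C^2$ is $\beta$-strongly convex and $\sup V_1-\inf V_1\le\omega$, then $L_*(P)\ge\beta e^{-\omega}$.*

Every non-log-concave prior thus becomes intractable at some finite smoothness level. Student, Cauchy, horseshoe and binary priors are intractable at every level.

*Proof.* (1) If $P$ is log-concave, then $P*N(0,\tau I)$ has a smooth positive log-concave density. It satisfies (2) by the Brascamp–Lieb inequality, because adding a convex function to $\varphi$ decreases the inverse Hessian. All integrands in (2) are bounded and continuous after multiplication by $e^{-\varphi}$, so we may let $\tau\downarrow0$. Conversely, if $L_*(P)=\infty$, Proposition 2 shows that $P$ is a weak limit of log-concave measures. Such a limit is log-concave [3].

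(2) The first case follows from Proposition 2. In the second case, take a test function equal to $0$ near one set and $1$ near the other. The left side of (2) is positive and the right side is zero.

(3) Apply the Brascamp–Lieb inequality to $V_0+\varphi$, followed by the bounded perturbation argument of [15]. This gives $\mathrm{Var}_{P^\varphi}(w)\le\beta^{-1}e^\omega\,\mathbb E_{P^\varphi}|\nabla w|^2$. Now use $|\nabla w|^2\le L|\nabla w|_\varphi^2$. ∎

### 7.2 Spike-and-Slab Priors

Let $P_\theta=(1-\theta)\delta_0+\theta N(0,1)$ be the point-mass spike-and-slab prior [12, 19].

**Proposition 4.** *As $\theta\to0$, we have $L_*(P_\theta)=\Theta\big(\theta\sqrt{\log(1/\theta)}\big)$.*

*Proof.* Put $\ell=\log(1/\theta)$ and assume $\ell\ge1$. The letter $C$ denotes universal constants. For $\varphi\in\mathcal C_L$, write $q=P_\theta^\varphi=\alpha\delta_0+(1-\alpha)\nu$. Here $\nu$ has density $\nu(x)\propto e^{-U(x)}$ with $U=x^2/2+\varphi$, and
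$$
\frac\alpha{1-\alpha}=\frac{\sqrt{2\pi}\,(1-\theta)\,\nu(0)}\theta. \tag{6}
$$

*Lower bound.* By symmetry, assume that the mode $s$ of $\nu$ is nonnegative. Let $G(x)=\nu([x,\infty))$ for $x>0$ and $G(x)=\nu((-\infty,x])$ for $x<0$. Then
$$
\mathbb E_\nu w-w(0)=\int\operatorname{sign}(x)\,w'(x)\,G(x)\,dx .
$$
Put $J=\int G^2/\nu$. The Cauchy–Schwarz inequality and $U''\ge1$ give
$$
\mathrm{Var}_q(w)=(1-\alpha)\big[\mathrm{Var}_\nu(w)+\alpha(\mathbb E_\nu w-w(0))^2\big]\le(1+\alpha J)\,\mathbb E_q[w'^2].
$$

Outside $[0,s]$, strong convexity gives $G\le\sqrt{\pi/2}\,\nu$. That region contributes at most $\pi/2$ to $J$. If $s>0$, put $u=U(0)-U(s)\ge s^2/2$. Convexity gives $\nu(x)\ge\nu(0)e^{ux/s}$ on $[0,s]$, so
$$
\int_0^s\frac{G^2}{\nu}\le\frac{s\min\{1,1/u\}}{\nu(0)}\le\frac{\sqrt2\,\min\{1,u^{-1/2}\}}{\nu(0)} .
$$
Also $\nu(0)=e^{-u}\nu(s)\ge e^{-u}/\sqrt{2\pi}$. Together with (6), this yields $\alpha/\nu(0)\le\sqrt{2\pi}\min\{e^u,1/\theta\}$. Treating the cases $u\le\ell/2$ and $u>\ell/2$ separately, we obtain
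$$
1+\alpha J\le\frac C{\theta\sqrt\ell}.
$$
Thus (2) holds whenever $L\le\theta\sqrt\ell/C$.

*Upper bound.* Let $0<L\le\min\{1,L_*(P_\theta)\}$, and put $v=1/(1+L)\in[1/2,1]$. Choose $\varphi=L(x-y)^2/2$, with $y$ such that $\nu=N(s,v)$ and $s=\sqrt{2v\ell}\ge1$. Then $\nu(0)=\theta/\sqrt{2\pi v}$, and (6) gives $\alpha/(1-\alpha)\in[1/2,\sqrt2]$.

Take $w(x)=\zeta(sx)$, with $\zeta$ as in Section 6. Then $q(w=0)\ge\alpha$ and $q(w=1)\ge(1-\alpha)/2$, so $\mathrm{Var}_q(w)\ge1/9$. The derivative $w'$ is supported in $(0,1/s]$, where $\nu(x)\le e^2\nu(0)$. Hence $\mathbb E_q[w'^2]\le Cs\theta$, and (2) forces $L\le C\theta\sqrt\ell$. For small $\theta$ this bound is less than $1$, so it also bounds $L_*(P_\theta)$. ∎

**Comparison with Gaussian likelihoods.** For $L\le1$ and any $\varphi=L(x-y)^2/2$, formula (6) gives
$$
\mathrm{Var}_q(x)\le1+s^2\min\{1,\sqrt2\,e^{-s^2/2}/\theta\}\le C\ell .
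$$
The condition of [5, 20] therefore holds up to $L$ of order $1/\ell$. Throughout the range
$$
\theta\sqrt{\log(1/\theta)}\ \ll\ L\ \ll\ \frac1{\log(1/\theta)},
$$
every Gaussian likelihood is tractable, while general log-concave likelihoods require exponentially many queries.

### 7.3 Double-Well Priors

When the potential has a single concave region, the threshold is determined by a one-parameter family of spectral gaps. Examples are the quartic double well and mixtures of two Gaussians with a common variance.

**Proposition 5.** *Let $P$ have density $e^{-V}$ on $\mathbb R$, where $V\in C^2$ and $\{V''<0\}$ is an interval. Then $L\le L_*(P)$ if and only if, for every $y$, the density proportional to $e^{-V(x)-L(x-y)^2/2}$ has Poincaré constant at most $1/L$.*

*Proof.* Necessity is the quadratic case of (2). For sufficiency we use a dual form of (2).

**Lemma 4.** *Let $\varphi\in\mathcal C_L$. Inequality (2) holds for all test functions if and only if*
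$$
\mathcal E_\varphi(X):=\int(X'^2+V''X^2)\,e^{-V-\varphi}\,dx\ \ge\ 0\qquad\text{for all }X\in C_c^2(\mathbb R).
$$

Suppose that (2) fails for $\varphi$, and put $U=V+\varphi$. By Lemma 4, the operator $X\mapsto-X''+U'X'+V''X$ has a negative first Dirichlet eigenvalue on some bounded interval. Shrink the interval until this eigenvalue is zero. We obtain $a<b$ and a solution of
$$
(X'e^{-U})'=V''Xe^{-U}
$$
that is positive on $(a,b)$, vanishes at both ends, and has $X'(a)>0>X'(b)$.

By the assumption on $V''$, the function $X'e^{-U}$ is first nondecreasing, then strictly decreasing, and then nondecreasing. Hence $X'$ changes sign exactly once, at a point $x_0$.

Choose $\tilde\varphi=L(x-y)^2/2$ with $\tilde\varphi'(x_0)=\varphi'(x_0)$. The difference $\tilde\varphi'-\varphi'$ is nondecreasing, so $(\tilde\varphi'-\varphi')X'\le0$. Extend $X$ by zero. Integration by parts gives
$$
\mathcal E_{\tilde\varphi}(X)=\int_a^bX\,(\tilde\varphi'-\varphi')\,X'\,e^{-V-\tilde\varphi}\,dx\le0 .
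$$
If the Poincaré bound held for this $y$, then $\mathcal E_{\tilde\varphi}$ would be nonnegative on all compactly supported $H^1$ functions, by Lemma 4 and density. The extended $X$ would be a minimizer. It would then solve the Euler–Lagrange equation on all of $\mathbb R$, and so be $C^1$. This contradicts $X'(a+)>0$. ∎

## 8 Proofs of the Supporting Results

### 8.1 Properties of the Threshold

*Proof of Proposition 1.* For the inequality "$\le$", use separable $\varphi$ and test functions that depend on one factor.

For the converse, let $P_1$ and $P_2$ be $L$-admissible. Let $\varphi(x,y)$ satisfy $mI\preceq\nabla^2\varphi\preceq LI$, and let $w(x,y)$ be a test function. Subscripts on $\varphi$ and $w$ denote partial derivatives. The symbols $\mathbb E^x$, $\mathrm{Var}^x$ and $\mathrm{Cov}^x$ refer to $y\sim P_2^{\varphi(x,\cdot)}$. Define
$$
\psi(x)=-\log\int e^{-\varphi(x,y)}P_2(dy),\qquad W(x)=\mathbb E^xw .
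$$
The Gaussian decay of $e^{-\varphi}$ justifies differentiation under the integral. Thus $\psi\in C^2$, $W\in C^1$, and
$$
\nabla^2\psi=\mathbb E^x\varphi_{xx}-\mathrm{Cov}^x(\varphi_x),\qquad\nabla W=\mathbb E^xw_x-\mathrm{Cov}^x(w,\varphi_x).
$$
In particular, $\nabla^2\psi\preceq LI$. Inequality (2) for $P_2$ bounds the conditional variances of $w$ and $\varphi_x$ uniformly in $x$, so $W$ is a test function.

Fix $x$ and a vector $u$. Applying (2) for $P_2$ to the test function $y\mapsto w-\langle u,\varphi_x\rangle$ gives
$$
\begin{aligned}
&\mathrm{Var}^x(w)+2\langle u,\nabla W\rangle-\langle u,\nabla^2\psi\,u\rangle\\
&\quad=\mathrm{Var}^x\big(w-\langle u,\varphi_x\rangle\big)+\mathbb E^x\big[2\langle u,w_x\rangle-\langle u,\varphi_{xx}u\rangle\big]\\
&\quad\le\mathbb E^x\Big[\max_v\big\{2\langle v,w_y-\varphi_{yx}u\rangle-\langle v,\varphi_{yy}v\rangle\big\}+2\langle u,w_x\rangle-\langle u,\varphi_{xx}u\rangle\Big]\\
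&\quad=\mathbb E^x\max_v\Big\{2\langle(u,v),\nabla w\rangle-\langle(u,v),\nabla^2\varphi\,(u,v)\rangle\Big\}.
\end{aligned}
$$

For $w=0$, the last line is at most $-m|u|^2$. Hence $\nabla^2\psi\succeq mI$, and $\psi\in\mathcal C_L$. For general $w$, the last line is at most $\mathbb E^x|\nabla w|_\varphi^2$. Maximizing the first line over $u$ yields
$$
\mathrm{Var}^x(w)+|\nabla W|_\psi^2\le\mathbb E^x|\nabla w|_\varphi^2 .
$$
The $x$-marginal of $(P_1\otimes P_2)^\varphi$ is $P_1^\psi$. By the law of total variance and (2) for $P_1$,
$$
\mathrm{Var}(w)=\mathbb E\,\mathrm{Var}^x(w)+\mathrm{Var}(W)\le\mathbb E\big[\mathrm{Var}^x(w)+|\nabla W|_\psi^2\big]\le\mathbb E|\nabla w|_\varphi^2 .\qquad∎
$$

*Proof of Proposition 2.* Let $p$ be the density of $P*N(0,I/L)$, and let $\varphi(x)=L|x-y|^2/2$. Differentiation gives
$$
-\nabla^2\log p(y)=LI-L^2\,\mathrm{Cov}(P^\varphi).
$$
This matrix is positive semidefinite by (2) with linear $w$. Hence $p$ is log-concave, and so it has a finite exponential moment. By Jensen's inequality, $\mathbb E_Pe^{\lambda|x|}\le\mathbb E_pe^{\lambda|y|}$. The right side tends to $1$ as $\lambda\downarrow0$. ∎

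### 8.2 Lemmas for the Upper Bound

*Proof of Lemma 1.* For bounded measurable $g$, put $Ag(x)=\mathbb E\,g(x+\sqrt h\,\xi)$. This is a test function, with
$$
\nabla Ag(x)=h^{-1/2}\,\mathbb E\big[\xi\,g(x+\sqrt h\,\xi)\big].
$$
The coordinates of $\xi$ are centered and orthonormal. Bessel's inequality therefore gives $h|\nabla Ag(x)|^2\le\mathrm{Var}(g(Y)\mid X=x)$. By (3),
$$
\mathrm{Var}(g(Y))=\mathrm{Var}_\pi(Ag)+\mathbb E\,\mathrm{Var}(g(Y)\mid X)\ge(1+mh)\,\mathrm{Var}_\pi(Ag).
$$
By density, the operator $A:L^2(\mathrm{law}(Y))\to L^2(\pi)$ has squared norm at most $(1+mh)^{-1}$ on mean-zero functions. Its adjoint is conditional expectation given $Y$, and $K=AA^*$. ∎

*Proof of Lemma 2.* Given $y_t=y$, the expected number of proposals is the reciprocal of the acceptance probability. The accepted law is the proposal law reweighted by $e^{-D}$, so this reciprocal equals
$$
N(y)=\mathbb E\big[e^{D(X,y)}\mid Y=y\big].
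$$
Taylor's formula gives $D(X,Y)\le\frac h2\langle\xi,H\xi\rangle$. Our parameters satisfy $\Lambda\ge1$, $\Lambda h\|H\|\le1/2$ and $h\operatorname{tr}H\le1$. By Jensen's inequality,
$$
\mathbb E\,N(Y)^\Lambda\le\mathbb E\,e^{\Lambda D(X,Y)}\le\det(I-\Lambda hH)^{-1/2}\le e^{\Lambda h\operatorname{tr}H}\le e^\Lambda .
$$
Consequently,
$$
\mathbb E\,N(y_t)\le\big(\mathbb E\,N(y_t)^\Lambda\big)^{1/\Lambda}\le\big(e^\Lambda\,\mathbb E\,N(Y)^\Lambda\big)^{1/\Lambda}\le e^2.\qquad∎
$$

### 8.3 The Lemma for the Lower Bound

*Proof of Lemma 3.*

**Step 1: a smooth violation.** Choose $L'$ with $L_*(P)<L'<L$. Inequality (2) fails for some test function $w$ and some $\varphi$ with $mI\preceq\nabla^2\varphi\preceq L'I$.

Convolve both functions with a smooth, symmetric, compactly supported probability kernel. This preserves the Hessian bounds on $\varphi$ and the gradient bound on $w$. It also makes all higher derivatives bounded. As the kernel shrinks, $\varphi$, $\nabla^2\varphi$, $w$ and $\nabla w$ are recovered pointwise. The smoothed $\varphi$ is at least the original one, by Jensen's inequality. Dominated convergence therefore shows that the strict violation persists for a narrow enough kernel.

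Keep the names $\varphi$ and $w$ for the smoothed functions. Put $q=P^\varphi$ and $a=|\nabla w|_\varphi^2$. After shifting and scaling $w$, there is $\delta\in(0,1/2)$ such that
$$
\mathbb E_qw=0,\qquad\mathbb E_qw^2=1,\qquad\mathbb E_qa<1-2\delta .
$$
The first and second derivatives of $w$ and $a$ are bounded. Set
$$
\Gamma=\sup|\nabla w|>0,\qquad\kappa=\tfrac14\min\{\delta m,\ L-L'\}.
$$
None of these choices depends on $\rho$.

**Step 2: the construction.** For $x=(x_1,\dots,x_M)\in\mathbb R^{kM}$, define
$$
\Phi(x)=\sum_{i=1}^M\varphi(x_i),\qquad s(x)=\frac1{\sqrt M}\sum_{i=1}^Mw(x_i),\qquad v(x)=\frac1M\sum_{i=1}^Ma(x_i).
$$
For a constant $C_1$ independent of $M$ and $x$,
$$
|\nabla s|\le\Gamma,\qquad\|\nabla^2s\|+|\nabla v|+\|\nabla^2v\|\le C_1M^{-1/2}. \tag{7}
$$
Moreover, $\langle\nabla s,(\nabla^2\Phi)^{-1}\nabla s\rangle=v$. The Cauchy–Schwarz inequality then gives
$$
\nabla s\,\nabla s^\top\preceq v\,\nabla^2\Phi. \tag{8}
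$$

Fix a smooth function $\tau:\mathbb R\to[-1,1]$ with $\tau(u)=\operatorname{sign}(u)$ for $|u|\ge1$, and put $t=\tau(s/R)$. By (7), we can choose $R\ge1$ so that property 2 holds for every $M$.

Next choose a smooth even function $g$, bounded together with its derivatives, such that
$$
g(u)=u^2/2\ \text{ for }|u|\le2R,\qquad-\kappa/\Gamma^2\le g''\le1 .
$$
To construct it, take a smooth, even, compactly supported $g''$ with values in this range, equal to $1$ on $[-2R,2R]$, and with $\int_0^\infty g''=0$. Then integrate twice from $0$.

Finally, fix a smooth function $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1-2\delta]$ and $0$ on $[1-\delta,\infty)$. Define
$$
F=\Phi-g(s)\,\chi(v).
$$
Only $M$ remains to be chosen.

**Step 3: the Hessian.** We have $\nabla^2F=A-E$, where
$$
A=\nabla^2\Phi-\chi\,g''\,\nabla s\nabla s^\top,
$$
$$
E=\chi g'\,\nabla^2s+g'\chi'\,(\nabla s\nabla v^\top+\nabla v\nabla s^\top)+g\chi''\,\nabla v\nabla v^\top+g\chi'\,\nabla^2v .
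$$
By (7), $\sup_x\|E\|=O(M^{-1/2})$, which is at most $\kappa$ for large $M$.

Where $\chi(v)=0$, we have $A\succeq mI$. Elsewhere $v\le1-\delta$, and (8) gives $A\succeq\delta\nabla^2\Phi\succeq\delta mI$. So $A\succeq4\kappa I$ everywhere. The lower bound on $g''$ gives $A\preceq(L'+\kappa)I\preceq(L-3\kappa)I$. This proves property 1.

**Step 4: the law of $s$.** The measure $(P^{\otimes M})^F$ is $q^{\otimes M}$ reweighted by $e^{g(s)\chi(v)}$. This weight is a bounded continuous function of $(s,v)$, and that function does not depend on $M$.

Under $q^{\otimes M}$, the central limit theorem and the law of large numbers show that $(s,v)$ converges in law to $(Z,\mathbb E_qa)$, with $Z\sim N(0,1)$. We have $\chi(\mathbb E_qa)=1$. The reweighted law of $s$ therefore converges to the law with density proportional to $e^{g(u)-u^2/2}$.

This density is even, and it is constant on $[-2R,2R]$. It gives mass at most $1/2$ to $[-R,R]$, and hence at least $1/4$ to each of $(R,\infty)$ and $(-\infty,-R)$. Property 3 follows for large $M$. ∎

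### 8.4 The Lemma for Double-Well Priors

*Proof of Lemma 4.* Put $U=V+\varphi$, and take expectations under $P^\varphi$. For $X\in C_c^2$, let $u=U'X-X'$. Integration by parts gives
$$
\mathbb Eu=0,\qquad\mathbb E[wu]=\mathbb E[w'X],\qquad\mathbb Eu^2=\mathbb E[X'^2+U''X^2].
$$
Thus $\mathcal E_\varphi(X)\ge0$ is equivalent to $\mathbb E[\varphi''X^2]\le\mathbb Eu^2$.

Suppose that (2) holds, and choose $w$ with $w'=\varphi''X$. Then
$$
\mathbb E[\varphi''X^2]=\mathbb E[wu]\le\big(\mathbb E[\varphi''X^2]\big)^{1/2}\big(\mathbb Eu^2\big)^{1/2},
$$
so $\mathcal E_\varphi(X)\ge0$.

Conversely, suppose that $\mathcal E_\varphi\ge0$. For every test function $w$,
$$
\mathbb E[wu]=\mathbb E[w'X]\le\big(\mathbb E[w'^2/\varphi'']\big)^{1/2}\big(\mathbb Eu^2\big)^{1/2}.
$$
Since $ue^{-U}=-(Xe^{-U})'$, a function orthogonal to every such $u$ has zero distributional derivative. These $u$ are therefore dense among the mean-zero functions in $L^2(P^\varphi)$. Taking the supremum over them gives (2). ∎

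## 9 Conclusion

For any prior made of independent, identically distributed blocks, posterior sampling under $L$-smooth log-concave likelihoods has either polynomial or exponential query complexity. A Brascamp–Lieb inequality on one block decides which case holds. The resulting threshold can lie far below the range in which Gaussian likelihoods are tractable.

Our lower bound is a worst-case statement about likelihoods accessed through queries, and its hard instances are not constructed as generalized linear models. A specific family such as logistic regression is tractable at least up to $L_*(P)$, and may remain so beyond it. Finding the thresholds of such families, and the best polynomial in Theorem 2, are natural next problems.

## References

1. N. Anari, V. Jain, F. Koehler, H. T. Pham and T.-D. Vuong. Universality of spectral independence with applications to fast mixing in spin glasses. *SODA*, 2024.
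2. R. Bauerschmidt and T. Bodineau. A very simple proof of the LSI for high temperature spin systems. *J. Funct. Anal.*, 2019.
3. C. Borell. Convex measures on locally convex spaces. *Ark. Mat.*, 1974.
4. H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.*, 1976.
5. J. Bruna and J. Han. Posterior sampling with denoising oracles via tilted transport. arXiv:2407.00745, 2024.
6. Y. Chen, S. Chewi, A. Salim and A. Wibisono. Improved analysis for a proximal algorithm for sampling. *COLT*, 2022.
7. R. Eldan, F. Koehler and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Related Fields*, 2022.
8. Y. Freund, Y.-A. Ma and T. Zhang. When is the convergence time of Langevin algorithms dimension independent? A composite optimization viewpoint. *JMLR*, 2022.
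9. A. Galanis, A. Kalavasis and A. V. Kandiros. On sampling from Ising models with spectral constraints. arXiv:2407.07645, 2024.
10. W. Guo, B. Yuan, Y. He, J. Liang, M. Tao and Y. Chen. Subpolynomial-query proximal sampling beyond log-concavity. arXiv:2611.03442, 2026.
11. S. Gupta, A. Jalal, A. Parulekar, E. Price and Z. Xun. Diffusion posterior sampling is computationally intractable. arXiv:2402.12727, 2024.
12. E. I. George and R. E. McCulloch. Approaches for Bayesian variable selection. *Statistica Sinica*, 1997.
13. Y. He and C. Zhang. On the query complexity of sampling from non-log-concave distributions. *COLT*, 2025.
14. B. Helffer. Remarks on decay of correlations and Witten Laplacians, Brascamp–Lieb inequalities and semiclassical limit. *J. Funct. Anal.*, 1998.
15. R. Holley and D. Stroock. Logarithmic Sobolev inequalities and stochastic Ising models. *J. Stat. Phys.*, 1987.
16. X. Huang, H. Dong, D. Zou and T. Zhang. An improved analysis of Langevin algorithms with prior diffusion for non-log-concave sampling. Preprint, 2024.
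17. M. Ledoux. Logarithmic Sobolev inequalities for unbounded spin systems revisited. *Séminaire de Probabilités XXXV*, 2001.
18. Y. T. Lee, R. Shen and K. Tian. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.
19. T. J. Mitchell and J. J. Beauchamp. Bayesian variable selection in linear regression. *J. Amer. Statist. Assoc.*, 1988.
20. A. Montanari and Y. Wu. Provably efficient posterior sampling for sparse linear regression via measure decomposition. arXiv:2406.19550, 2024.
21. W. Mou, N. Flammarion, M. J. Wainwright and P. L. Bartlett. An efficient sampling algorithm for non-smooth composite potentials. *JMLR*, 2022.
22. F. Otto and M. G. Reznikoff. A new criterion for the logarithmic Sobolev inequality and two applications. *J. Funct. Anal.*, 2007.
23. K. Talwar. Computational separations between sampling and optimization. *NeurIPS*, 2019.
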